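\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\LL{{\mathcal L}}
\def\T{{\mathcal T}}
\def\I{{\mathcal I}}
\def\C{{\mathbb C}}
\def\m{{\mathbb M}}
\DeclareMathOperator{\Rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}

\title{Affine constraints for which the fixed rank convex envelope is exact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex envelope of the fixed rank approximation problem is often minimized under additional affine constraints. The complex affine constraints for which this gives the true minimum for every data matrix are determined, except in the case where the envelope reduces to a squared nuclear norm on the constraint set. Up to repetition of blocks, they are Jordan triple systems, hyperplanes of rectangular matrices, and subspaces of codimension at most two of skew-symmetric matrices. No structure is assumed beforehand, and the constraints need not admit any matrix of rank one.
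\end{abstract}

\section{Introduction}
We work in the space $\m_{m,n}$ of complex $m\times n$ matrices, with $\langle A,B\rangle=\tr B^*A$ and the corresponding norm. Subspaces are complex unless otherwise stated. Given a matrix $F$, an integer $1\le K<\min(m,n)$ and an affine subspace $\A$, consider the problem
\begin{equation}\label{orig}
\begin{aligned}
&\min \|A-F\|^2\\
&\text{subject to } \Rank A\le K,\quad A\in\A.
\end{aligned}
\end{equation}
For $\A=\m_{m,n}$ the solutions are the truncated singular value decompositions of $F$, by the Eckart--Young--Schmidt theorem. For other constraints, Larsson and Olsson \cite{LO} proposed to replace the misfit and the rank condition by their joint convex envelope. Andersson, Carlsson and Olsson \cite{ACO} computed this envelope.

To state their formula, let $\alpha_1\ge\alpha_2\ge\dots$ be the singular values of $A$, and set $\alpha_0=\infty$ and $\omega_k=\frac1k\sum_{j>K-k}\alpha_j$. Let $k_*=k_*(A)$ be the smallest $k\in\{1,\dots,K\}$ with $\omega_k<\alpha_{K-k}$, and write $\omega=\omega_{k_*}$. By \cite[Lemma 2 and Theorem 1]{ACO},
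\begin{equation}\label{kstar}
\alpha_{K-k_*+1}\le\omega<\alpha_{K-k_*},
\end{equation}
and the envelope is
\[
\I^{**}(A)=q(A)-2\re\langle A,F\rangle+\|F\|^2,\qquad q(A)=\sum_{j\le K-k_*}\alpha_j^2+k_*\omega^2 .
\]
The envelope is formed before $\A$ is imposed, so its minimum over $\A$ may be smaller than that of \eqref{orig}. We call $\A$ \emph{$K$-exact} if the two minima agree for every $F$, and we ask which affine subspaces have this property.

Grussler, Rantzer and Giselsson \cite{GRG} showed that the minima agree for a given $F$ if the dual solution produces a gap between the singular values number $K$ and $K+1$. Li and Xie \cite{LX} characterized when relaxations of this kind are exact for all systems with a given number of linear constraints. Their criterion counts dimensions of faces, in the tradition of Pataki \cite{Pataki}. Neither result says which individual constraint spaces are exact. A related question for the semidefinite cone is studied by Hildebrand \cite{Hildebrand}.

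The closest classification concerns $K=1$, where $q$ is the square of the nuclear norm $\|\cdot\|_*$. By duality, a linear subspace is $1$-exact precisely when its orthogonal complement is hyperreflexive with constant one. Arveson's distance formula \cite{Arveson} gives triangular examples, and the classification of such spaces is the subject of Davidson and Levene \cite{DL}. More generally, $q=\|\cdot\|_*^2/K$ wherever $k_*=K$. We do not treat the case where this holds on all of $\A$.

In this paper we settle every other case. Call a linear space of matrices a \emph{triple} if it is closed under $A\mapsto AA^*A$. Three examples are
\begin{equation}\label{factors}
\{B\otimes I_s: B^T=B\},\quad \{(B\otimes I_s)\oplus(B^T\otimes I_t):B\in\m_{p,p'}\},\quad \{B\otimes I_s:B^T=-B\}.
\end{equation}
Suppose that $\A$ contains a matrix of rank above $K$ and a matrix with $k_*<K$. Theorem \ref{main} says that if $\A$ is $K$-exact, then it is a triple, or a hyperplane in the second space of \eqref{factors}, or has codimension at most two in the third. Subject to a divisibility condition on $K$, all of these are exact. Thus symmetric, rectangular and skew-symmetric matrices tolerate zero, one and two arbitrary further equations, respectively.

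In Section \ref{sec2} we rephrase exactness as a condition that does not involve $F$. In Section \ref{sec3} we show that this condition produces many partial isometries parallel to $\A$. The central step is in Section \ref{sec4}, where the leading singular components of the feasible matrices are shown to form a complex manifold whose span is a triple. The codimension is bounded in Section \ref{sec5}.

\section{Vertices and exactness}\label{sec2}
The operator norm is denoted by $\|\cdot\|_\infty$. We set
\[
[A]=\{X:\ran X\subset\ran A,\ \ran X^*\subset\ran A^*\}.
\]
Matrices $A,B$ are called \emph{orthogonal} if $A^*B=0$ and $AB^*=0$. The space of matrices orthogonal to a matrix, or a set of matrices, $S$ is denoted by $S^\circ$. A partial isometry $e$ is called a \emph{tripotent}. It determines the projections
\[
\Pi_2^eB=ee^*Be^*e,\qquad \Pi_0^eB=(I-ee^*)B(I-e^*e),\qquad \Pi_1^eB=B-\Pi_2^eB-\Pi_0^eB .
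\]
By \emph{polarization} we mean the following fact. Let $\Sigma$ be a connected complex manifold. A function on $\Sigma\times\Sigma$ that is holomorphic in one variable, antiholomorphic in the other and zero on the diagonal vanishes identically.

Write $A=H+M$, where the \emph{head} $H$ consists of the first $K-k_*$ terms of a singular value decomposition and the \emph{tail} $M$ of the rest. By \eqref{kstar} these are well defined, and
\begin{equation}\label{tail}
\|M\|_\infty\le\omega=\|M\|_*/k_* .
\end{equation}
Hence a tail of rank at most $k_*$ is a multiple of a tripotent of rank $k_*$. Note also that the sets $\{k_*\le k\}$ are open, and that $k_*(A)$ is the multiplicity of $\alpha_K$ when $\Rank A=K$.

If $\Rank A>K$, let $M=W|M|$ be the polar decomposition, with $[W]=[M]$. The \emph{vertices} of $A$ are the matrices $H+\omega WP$, where $P\le W^*W$ is an orthogonal projection of rank $k_*$. A matrix of rank at most $K$ is its own only vertex. The vertices lie in $[A]$, have rank at most $K$, and have squared norm $q(A)$. On their convex hull $k_*\le k_*(A)$, and the midpoint of two distinct vertices has rank in $(K,K+k_*(A)]$.

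Given a linear subspace $\LL$, we say that $A$ \emph{splits} if it is a convex combination of those of its vertices that lie in $A+\LL$. The next result rests on the description of minimizers found in \cite[Theorem 2]{ACO} and \cite[Theorem 2]{GRG}.

\begin{proposition}\label{criterion}
A translate $\A$ of $\LL$ is $K$-exact if and only if each of its elements splits. The set of matrices that split is closed.
\end{proposition}
\begin{proof}
Let $\Rank A>K$, and consider a convex combination with positive weights such that
\begin{equation}\label{rep}
A=\sum\lambda_iA_i,\qquad \Rank A_i\le K,\qquad \sum\lambda_i\|A_i\|^2=q(A).
\end{equation}
We claim that the $A_i$ are vertices. Set $Z=H+\omega W$. Both $\langle A,Z\rangle$ and the sum of the $K$ largest squared singular values of $Z$ equal $q(A)$. By the Eckart--Young--Schmidt theorem,
\[
2\re\langle A_i,Z\rangle-\|A_i\|^2\le q(A),
\]
with equality only for the best rank $K$ approximations of $Z$. These are the vertices of $A$. The left sides average to $q(A)$, which proves the claim. Closedness follows from the claim, Carath\'eodory's theorem and the continuity of $q$.

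If $A\in\A$ splits, then $\I^{**}(A)$ is an average of values $\|A_i-F\|^2$ at feasible points of \eqref{orig}. This gives sufficiency. Conversely, let $\A$ be exact, and let $f$ equal $\|\cdot\|^2$ on the feasible set of \eqref{orig} and $\infty$ elsewhere. Exactness says that $f$ has the same Fenchel conjugate as the restriction of $q$ to $\A$. Hence $f^{**}=q$ on $\A$. Since $f$ is lower semicontinuous and grows superlinearly, each finite value of $f^{**}$ is attained by a finite convex combination \cite[Section X.1.5]{HUL}. This is \eqref{rep} with $A_i\in\A$.
\end{proof}

A pair $(\B,\LL)$ of linear subspaces with $\LL\subset\B$ is called \emph{$K$-exact} if every element of $\B$ splits. If $\A$ is $K$-exact, then so is the pair formed by its span and its direction space, since the nonzero multiples of elements of $\A$ are dense in the span. A pair remains exact when both spaces are intersected with some $[N]$ or $N^\circ$.

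From now on $(\B,\LL)$ is a $K$-exact pair containing a matrix of rank above $K$. The least such rank is written $K+d$, and $d$ is called the \emph{index}.

\begin{lemma}\label{index}
The minimum of $k_*$ over $\B$ equals $d$. In particular $d\le K$.
\end{lemma}
\begin{proof}
Let $\mu$ be the minimum and let $\mathcal O\subset\B$ be the set where it is attained. This set is open, so it contains a matrix of rank above $K$. The midpoint of two of its vertices in $\B$ shows that $d\le\mu$.

For the reverse inequality, intersect $\B$ with $[A]$ for some $A\in\B$ of rank $K+d$. This does not decrease $\mu$. We may thus assume that $\B$ consists of square matrices of order $K+d$, each of which is invertible or has rank at most $K$. Suppose that $\mu>d$. We first show that
\begin{equation}\label{flat}
\|M\|_\infty=\omega\quad\text{for every invertible } A=H+M\in\mathcal O .
\end{equation}

After scaling and multiplication by unitaries, $\omega=1$ and $A=H\oplus(I-\sum\lambda_iP_i)$. Here the $P_i$ are at least two distinct projections of rank $d$ on $\C^{\mu+d}$, and $H\oplus(I-P_i)\in\mathcal O$. Set $Q=I-P_1$. Consider small matrices $X$ with $0\oplus X\in\B$, written in blocks with respect to $\ran Q\oplus\ran P_1$. The rank of $H\oplus(Q+X)$ is $K$ plus the rank of
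\[
S(X)=X_{22}-X_{21}(I+X_{11})^{-1}X_{12}.
\]
Hence $S(X)$ is invertible or zero.

For $X=P_1-P_i$ with $i\ne1$ we have $\tr X_{22}=t_i$, where $t_i=d-\tr P_1P_i>0$. So $\{\tr S=0\}$ is a smooth complex hypersurface near $0$, with tangent space $\{\tr X_{22}=0\}$. It contains the zero set of $\det S$, which passes through $0$ and has codimension one. The two sets therefore coincide near $0$.

On this hypersurface $Q+X$ is a tail of rank $\mu$, and so its nonzero singular values are equal. To first order they are the eigenvalues of $I+\frac12(X_{11}+X_{11}^*)$. The tangent space is complex, so $X_{11}$ is scalar for every tangent vector $X$. Apply this to $X=t_j(P_1-P_i)-t_i(P_1-P_j)$, where $i,j\neq1$. Then
\[
X_{11}=t_iQP_jQ-t_jQP_iQ
\]
is scalar and has trace zero, so it vanishes. Thus $\ran QP_i$ is the same for all $i\ne1$, and $\sum\lambda_iP_i$ has rank at most $2d<\mu+d$. This proves \eqref{flat}.

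Now let $N=I-(1-z)P_1-zP_2$, with $z$ nonreal and close to $\frac12$. Then $H\oplus N$ is an invertible element of $\mathcal O$ with tail $N$. The matrix $N$ has norm below one on $\ran(P_1+P_2)$ and is the identity on the orthogonal complement, so $\|N\|_\infty=1$. Since $N$ is not Hermitian, $\|N\|_*>\tr N=\mu$. This contradicts \eqref{flat}.
\end{proof}

\begin{lemma}\label{compress}
Let $G\in\LL$ be a tripotent of rank $j<K$. Then $(\Pi_0^G\B,\LL\cap G^\circ)$ is $(K-j)$-exact. If it contains a matrix of rank $K-j+d$, its index is $d$.
\end{lemma}
\begin{proof}
For $B\in\B$ write $B+sG=T_s+N_s$, where $T_s$ consists of the $j$ leading singular components. The projections $p_s,p_s'$ onto $\ran T_s$ and $\ran T_s^*$ are within $O(1/s)$ of $GG^*$ and $G^*G$. Hence $(I-p_s)G(I-p_s')=O(s^{-2})$, and
\begin{equation}\label{limit}
T_s/s\to G,\qquad N_s\to\Pi_0^GB\qquad(s\to\infty).
\end{equation}
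For large $s$ the matrix $T_s$ is part of the head. So $N_s$ splits for the rank $K-j$, and has the same $k_*$ as $B+sG$. In the limit, $\Pi_0^GB$ splits and has $k_*\ge d$. Its vertices lie in $G^\circ$, which gives the first claim. The second follows from Lemma \ref{index}.
\end{proof}

\section{Partial isometries in the constraint space}\label{sec3}
A tripotent of rank $d$ will be called an \emph{atom}.

\begin{lemma}\label{two}
If $A=H+M\in\B$ has rank $K+d$ and $k_*=d$, then $\LL\cap[M]$ contains two orthogonal atoms.
\end{lemma}
\begin{proof}
Identify $[M]$ with $\m_{2d,2d}$. Set $\LL'=\LL\cap[M]$, $\mathcal E=\C M+\LL'$ and
\[
\mathcal N=\{N\in M+\LL':\ \max(\|N\|_\infty,\|N\|_*/d)<\alpha_{K-d}(A)\}.
\]
For $N\in\mathcal N$, the matrix $H+N$ has $k_*=d$ and tail $N$. If $N$ is singular, it has rank at most $d$ and is a multiple of an atom. If $N$ is invertible, it is a convex combination of at least two matrices $\omega WP_i\in\mathcal N$, the tails of vertices of $H+N$. We call their nonzero differences \emph{edges}. Edges lie in $\LL'$.

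Fix an edge, and normalize so that it is $P_1-P_2$. The midpoint of $P_1$ and $P_2$ has rank above $d$, so it is invertible. Hence the two projections have complementary ranges, and $(1-z)P_1+zP_2$ is invertible for $z\ne0,1$.

For $i=1,2$, let $Z_i$ be an irreducible component of $\{\det=0\}\subset\mathcal E$ through $P_i$. The nonzero multiples of elements of $\mathcal N$ form an open subset of $\mathcal E$. So $d\,NN^*N=\|N\|^2N$ on a nonempty open subset of $Z_i$, and polarization gives
\begin{equation}\label{pol}
d\,NB^*N=\langle N,B\rangle N,\qquad N\in Z_i,\quad B\in\operatorname{span}Z_i .
\end{equation}
In particular $Z_i$ consists of multiples of atoms, so $\det$ vanishes there to order at least $d$. A hyperplane of singular matrices cannot contain both $P_1$ and $P_2$. As $\det$ has degree $2d$, either $Z_1=Z_2$ is a quadric, or $Z_1$ and $Z_2$ are distinct hyperplanes. In both cases $\det$ is the $d$th power of a quadratic form on $\mathcal E$, with zero set $Z_1\cup Z_2$.

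We claim that $P_1P_2P_1=cP_1$ for a scalar $c$. An irreducible quadric spans $\mathcal E$, so in the first case this is \eqref{pol}. In the second case, use blocks with respect to $\ran P_1$ and its complement. Every $X\in Z_1$ has $X_{11}$ scalar, by \eqref{pol}. It also has $X_{22}=0$, since $P_1+tX$ has rank at most $d$ for all $t$.

For small $t>0$ consider $P_1+it(P_2-P_1)\in\mathcal N$. A hyperplane $Z_i$ contains at most one of the matrices into which it splits, so one of them lies in $Z_2$. As $t\to0$, its polar factor tends to $W'=P_1+i(I-P_1)$, by \eqref{limit} and the positive definiteness of $(P_2)_{22}$. Passing to a subsequence, we find a projection $P'$ of rank $d$ with $W'P'\in Z_2$. Here $P'\ne P_1$, because $P_1\notin Z_2$, and thus $P'_{22}\ne0$.

Choose $\zeta$ with $W'P'-\zeta P_2\in Z_1$. Then $iP'_{22}=\zeta(P_2)_{22}$, so $\zeta$ is imaginary and nonzero. Moreover $P'_{11}-\zeta(P_2)_{11}$ is scalar. Its skew-Hermitian part shows that $(P_2)_{11}$ is scalar, as claimed.

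It follows that $P_2P_1P_2=cP_2$ as well, and $(P_1-P_2)^2=(1-c)I$. So every edge is a multiple of a unitary.

The edges are not all proportional. Otherwise $(1-z)P_1+zP_2$, for nonreal $z$ near $\frac12$, would be a convex combination of singular matrices on the complex line through $P_1$ and $P_2$. But the only such matrices are $P_1$ and $P_2$. Hence $\LL'$ contains linearly independent unitaries $X,X'$. Since $\det(X'-tX)$ is the $d$th power of a quadratic, the nonscalar unitary $X^*X'$ has two eigenvalues $t_1,t_2$, each of multiplicity $d$. Then $X'-t_1X$ and $X'-t_2X$ are nonzero multiples of orthogonal atoms.
\end{proof}

\begin{lemma}\label{frame}
The index $d$ divides $K$. If $A\in\B$ has rank $K+d$, then $\LL\cap[A]$ contains $K/d+1$ mutually orthogonal atoms.
\end{lemma}
\begin{proof}
We use induction on $K$. By Lemma \ref{index}, applied to $\B\cap[A]$, we may assume that $A=H+M$ has $k_*=d$. Let $f,g$ be the atoms from Lemma \ref{two}. If $K=d$ we are done. Otherwise apply Lemma \ref{compress} with $G=g$. The new pair contains
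\begin{equation}\label{step}
H+\Pi_0^gM+tf,\qquad t\in\C,
\end{equation}
where $\Pi_0^gM\in[f]$. For large $t$ this matrix has rank $K$, so the index is again $d$. The induction hypothesis gives $K/d$ orthogonal atoms in $\LL\cap[H+f]$, and we add $g$.
\end{proof}

For the rest of this section let $K=kd$ with $k\ge2$. Let $r$ be the maximal rank in $\B$, and set
\[
\Omega=\{A\in\B:\ \Rank A=r,\ \ k_*=d,\ \ \alpha_{jd}>\alpha_{jd+1}\text{ for }1\le j<k\}.
\]
This set is open. If $g_1,\dots,g_k\in\B$ are orthogonal atoms, then $\Omega$ contains all elements of rank $r$ near $\sum2^{-i}g_i$. In particular $\Omega$ is nonempty.

\begin{lemma}\label{top}
Each $A\in\Omega$ has the form
\begin{equation}\label{lead}
A=\alpha e+N,\qquad e\text{ an atom},\quad N\in e^\circ,\quad \|N\|_\infty<\alpha .
\end{equation}
If $A'$ is the midpoint of two distinct vertices of $A$ in $A+\LL$, then there are orthogonal atoms $g_1,\dots,g_k\in\LL$ with $[g_1+\dots+g_k]=[A'-\alpha e]$. Moreover, $[X]=[N]$ for some $X\in\LL$.
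\end{lemma}
\begin{proof}
The matrix $A'$ has rank $K+d$, $k_*=d$, and the same head $H$ as $A$. Apply the step of the previous proof to $A'$. Choose $t$ in \eqref{step} so that $\Pi_0^gM+tf$ has rank below $d$. Since the new pair has index $d$, this matrix is zero. Hence $H\in\Pi_0^g\B$.

By Lemma \ref{index}, the smallest nonzero singular value of $H$ has multiplicity at least $d$. By the definition of $\Omega$ it is exactly $d$. If $k=2$, then $H=\alpha e$ and $f,g$ are the required atoms. If $k>2$, then for small $\epsilon>0$ the matrix $H+\epsilon f$ has $k_*=d$ with respect to the rank $K-d$. We keep $g$ and repeat the argument with this matrix. After $k-1$ steps we obtain \eqref{lead} and $g_1,\dots,g_k$.

For the last claim, identify $[A]$ with $\m_{r,r}$ so that $A$ is positive definite. Then $A'$ is positive semidefinite. Set $X=\sum g_i+\epsilon(A-A')\in\LL\cap[N]$. For small $\epsilon>0$, its compression to $\ran(A'-\alpha e)$ is invertible. The corresponding Schur complement in $\ran N$ is $\epsilon$ times a compression of $A$, up to $O(\epsilon^2)$. It is therefore invertible too.
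\end{proof}

\section{Triples}\label{sec4}
A triple $\T$ is closed under $\{A,B,C\}=\frac12(AB^*C+CB^*A)$. These spaces are the $J^*$-algebras of Harris \cite{Harris}. For a tripotent $e$ we have $2\{e,e,\cdot\}=2\Pi_2^e+\Pi_1^e$, so each $\Pi_j^e$ is a polynomial in $\{e,e,\cdot\}$. If $e\in\T$, we write $\T_j^e=\Pi_j^e\T\subset\T$, and we call $e\ne0$ \emph{minimal} if $\T_2^e=\C e$. We use the following facts from \cite{Harris,Loos}.
\begin{itemize}
\item Each element of $\T$ is a positive combination of mutually orthogonal minimal tripotents.
\item $\T$ is a sum of mutually orthogonal \emph{simple} triples, and each minimal tripotent lies in one of them.
\item The minimal tripotents of a simple triple form a connected set, so they have a common rank. There is an integer $a=a(\T)$ such that $\dim(\T\cap[e+f])=a+2$ for any two orthogonal minimal tripotents $e,f$.
\end{itemize}
Call two sets of matrices \emph{equivalent} if they differ by unitary factors on the left and right, and by zero rows and columns. A simple triple with three orthogonal minimal tripotents is equivalent to one of the spaces \eqref{factors}. This follows from Cartan's classification \cite{Loos} and the description of matrix representations in \cite{BW,BFT}. In the three cases $a=1,2,4$, and the minimal tripotents have rank $s$, $s+t$, $2s$.

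The exactness of our examples follows from Pataki's perturbation argument \cite{Pataki}, carried out inside a triple.

\begin{proposition}\label{suff}
Let $\T$ be a triple whose minimal tripotents all have rank $d$, where $d$ divides $K$. Suppose that $\LL=\T$, or that $\T$ is simple and $\LL\subset\T$ has codimension at most $a/2$. Then $(\T,\LL)$ is $K$-exact. Moreover, for each $A\in\T$ of rank at least $2d$ there is a tripotent $X\in\LL$ with $[X]=[A]$.
\end{proposition}
\begin{proof}
Let $A\in\T$ have rank above $K$. Its head lies in $\T$, so $d$ divides $k_*$. The matrices
\[
H+\omega WP\in A+\LL,\qquad 0\le P\le W^*W,\quad\tr P=k_*,
\]
form a compact convex set containing $A$. Take an extreme point and write $WP=\sum x_jf_j$, with orthogonal minimal tripotents $f_j$ and $0<x_j\le1$. The sum of the $x_j$ is the integer $k_*/d$. So if the point is not a vertex, we may assume that $x_1,x_2<1$.

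Set $u=f_1+f_2$. There is a nonzero $Y\in\LL\cap[u]$ such that $u^*Y$ is Hermitian with trace zero. If $\LL=\T$, take $Y=f_1-f_2$. Otherwise such matrices in $\T\cap[u]$ form a real space of dimension $a+1$, while $\LL$ has real codimension at most $a$. Replacing $P$ by $P\pm\epsilon u^*Y$ contradicts extremality. Hence $A$ splits.

The last claim follows from Lemma \ref{frame}, applied with $K=\Rank A-d$.
\end{proof}

We now turn to the construction of the triple. Let $e$ be a differentiable curve of tripotents, and let $N$ be a differentiable curve with $N\in e^\circ$ at each time. Differentiating $e=ee^*e$, $e^*N=0$ and $Ne^*=0$ gives
\begin{equation}\label{deriv}
\Pi_0^e\dot e=0,\qquad \Pi_2^e\dot N=0,\qquad \Pi_1^e\dot N=-R_N\Pi_1^e\dot e,\qquad\text{where } R_Nt=et^*N+Nt^*e .
\end{equation}
The operator $R_N$ is conjugate linear on the range of $\Pi_1^e$, with norm at most $\|N\|_\infty$.

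\begin{proposition}\label{triple}
Let $(\B,\LL)$ be $K$-exact with index $d<K$. Every nonempty open subset of $\Omega$ contains a nonempty open set $\Omega'$ with the following properties. The map $\phi(A)=\alpha e$ given by \eqref{lead} is a submersion of $\Omega'$ onto a manifold $\Sigma$. The span $\T$ of $\Sigma$ is a simple triple, and $\B\subset\T\oplus\T^\circ$. For $\alpha e\in\Sigma$, the atom $e$ is minimal in $\T$, the tangent space of $\Sigma$ is $\C e\oplus\T_1^e$, and
\begin{equation}\label{onto}
\Pi_1^e\B=\T_1^e .
\end{equation}
\end{proposition}
\begin{proof}
The map $\phi$ is real analytic. Choose $\Omega'$ so that $\phi$ has constant rank and its image $\Sigma$ is a connected submanifold. Fix $A=\alpha e+N\in\Omega'$ and differentiate in a direction $B\in\B$. With $t=\Pi_1^e\dot e$, formula \eqref{deriv} gives
\[
\dot\phi=\Pi_2^eB+\alpha t,\qquad \Pi_1^eB=(\alpha-R_N)t .
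\]
The $d$ leading singular values remain equal in the directions $B$ and $iB$, so $\Pi_2^eB\in\C e$. The directions $B\in\C A$ give all of $\C e$. Hence the tangent space of $\Sigma$ is $\C e\oplus T$, where
\[
T=(\alpha-R_N)^{-1}S,\qquad S=\Pi_1^e\B .
\]
The space $S$ is complex, whereas $T$ is a priori only real. We show that $T=S$.

Take $X\in\LL$ with $[X]=[N]$, as in Lemma \ref{top}. For small $z$ the points $A+zX$ have the same image under $\phi$, and so they give the same $T$. Therefore $R_XT\subset S$.

Let $U=\Pi_1^e[A]$, let $U_0$ be its Frobenius orthogonal complement in the range of $\Pi_1^e$, and let $p$ be the projection onto $U$ along $U_0$. Both $R_N$ and $R_X$ vanish on $U_0$ and are bijective on $U$. Counting real dimensions,
\[
\dim pS=\dim pT\le\dim(pT+ipT)=\dim R_X(pT+ipT)\le\dim(S\cap U)\le\dim pS .
\]
Thus $pT$ is complex and $S=pS\oplus(S\cap U_0)$. It follows that $T=pT\oplus(S\cap U_0)$ is complex. For $t\in T$, both $\alpha t-R_Nt$ and $i(\alpha t+R_Nt)$ now lie in $S$. Hence $T\subset S$, and $T=S$ by dimension.

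All tangent spaces $T_E\Sigma$ are complex, so $\Sigma$ is a complex manifold. We have also shown that $\{B,E,E\}\in T_E\Sigma$ for $B\in\B$ and $E\in\Sigma$. Since $T_E\Sigma$ depends holomorphically on $E$, polarization yields
\[
\{B,E',E\}\in T_E\Sigma,\qquad B\in\B,\quad E,E'\in\Sigma .
\]
Choose $B$ with $\phi(B)=E'$. Then $B-E'$ is orthogonal to $E'$, and so $\{E',E',E\}\in T_E\Sigma$. Polarizing in $E'$ and taking spans, we get
\[
\{\T,\T,E\}\subset T_E\Sigma\subset\T .
\]
Hence $\T$ is a triple. Moreover
\[
\T_2^e\oplus\T_1^e=\{\T,e,e\}\subset\C e\oplus S\subset\T,
\]
so $e$ is minimal and $\T_1^e=S$. Being connected, $\Sigma$ lies in one simple summand of $\T$. Thus $\T$ is simple.

Finally, let $B'$ be the difference between $B\in\B$ and its Frobenius orthogonal projection onto $\T$. Then $\{e,e,B'\}\in\T$, so $\langle\{e,e,B'\},B'\rangle=0$. This means that $B'\in e^\circ$. The atoms $e$ span $\T$, and hence $B'\in\T^\circ$.
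\end{proof}

Two further lemmas are needed to control the codimension. The first reduces the problem to the spaces $\T_1^e$.

\begin{lemma}\label{codim}
In Proposition \ref{triple}, suppose that $\B\subset\T$, and let $\pi:\T\to\T/\LL$ be the quotient map. If
\begin{equation}\label{star}
\dim\pi(\T_1^e)\le a/2
\end{equation}
on a nonempty open subset of $\Sigma$, then $\dim\T/\LL\le a/2$.
\end{lemma}
\begin{proof}
Otherwise the Frobenius orthogonal complement of $\LL$ in $\T$ has a subspace $\mathcal C$ of dimension $\lfloor a/2\rfloor+1$. By \eqref{star}, $\dim\Pi_1^e\mathcal C\le a/2$, so $\Pi_1^e$ has a nonzero kernel on $\mathcal C$. On an open set where the kernel has constant dimension, choose a nonzero element $C$ of it smoothly. Write $C=\gamma e+N$ with $N\in\T_0^e$.

Differentiating and using \eqref{deriv}, we find that $\gamma t-R_Nt\in\Pi_1^e\mathcal C$ for all $t\in\T_1^e$. Replacing $t$ by $it$ shows that $\gamma t$ and $R_Nt$ lie in $\Pi_1^e\mathcal C$ separately. Since $\dim\T_1^e\ge a$, we get $\gamma=0$. Thus $N\neq0$. If $f$ is one of the minimal tripotents in the decomposition of $N$, then $R_N$ is injective on $\T_1^e\cap[e+f]$. This space has dimension $a$, a contradiction.
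\end{proof}

\begin{lemma}\label{deform}
Let $X\in\LL$ be a tripotent, and write $Y^\#=XY^*X$. Suppose that two differentiable curves of tripotents in $\LL$ pass through $X$, and that $\Pi_1^X$ maps their derivatives to $v$ and $iv$. Then $v\in\LL+(\LL\cap[X])^\#$.
\end{lemma}
\begin{proof}
Differentiating $X=XX^*X$ shows that the derivatives are $Y+v$ and $Y'+iv$, with $Y,Y'\in[X]$, $Y^\#=-Y$ and $Y'^\#=-Y'$. Both derivatives lie in $\LL$, so $Z=Y+iY'\in\LL\cap[X]$. Now $2Y=Z-Z^\#$ and $v=(Y+v)-Y$.
\end{proof}

\section{The exact constraints}\label{sec5}

\begin{theorem}\label{pairs}
Let $(\B,\LL)$ be $K$-exact with index $d<K$, and let $\T$ be the triple generated by $\B$. Then all minimal tripotents of $\T$ have rank $d$. Moreover, either $\LL=\T$, or $\T$ is simple and $\dim\T/\LL\le a(\T)/2$.
\end{theorem}

The two alternatives correspond to whether or not the leading atom $e$ in \eqref{lead} always belongs to $\LL$. We use the following remark repeatedly. If the minimal tripotents of a triple $\T$ have rank $d$, then an atom in $\T\oplus\T^\circ$ lies in one of the two summands.

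\begin{proof}
We use induction on $\dim\B$, for all $K$ at once. Write $K=kd$.

Assume first that $e\in\LL$ for all $A\in\Omega$. Let $\T$ be maximal among the triples contained in $\LL$ whose minimal tripotents have rank $d$ and which satisfy $\B\subset\T\oplus\T^\circ$. The zero triple is one of these. If some $A\in\Omega$ had $e\notin\T$, then $e\in\T^\circ$ on an open set, and Proposition \ref{triple} would give a further summand to add to $\T$. So $e\in\T$ throughout $\Omega$. Letting $A$ tend to $\sum2^{-i}g_i$, we see that $\T$ contains every family $g_1,\dots,g_k$ of orthogonal atoms in $\B$.

Fix such a family, and suppose that $0\ne N\in\B\cap\T^\circ$. For small $\epsilon>0$, the matrix $\sum2^{-i}g_i+\epsilon N$ has $k_*=d$ and its head lies in $\T$. Since it splits, its tail is a combination of atoms in $\B$. These are not all in $\T$, so one lies in $\T^\circ$. Together with $g_2,\dots,g_k$ it forms a family that is not contained in $\T$, a contradiction. Hence $\B=\LL=\T$.

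Assume from now on that $e\notin\LL$ for some $A\in\Omega$. Apply Proposition \ref{triple} to the open set where this holds, and let $\T$ and $\Omega'$ be as given there.

We first show that $\B\subset\T$. Let $A\in\Omega'$, and take $A'$ and $g_1,\dots,g_k$ as in Lemma \ref{top}. Apply Lemma \ref{compress} with $G=\sum_{j\ne i}g_j$. The resulting $d$-exact pair contains $\Pi_0^GA'+sg_i$, which for large $s$ is an element of $[e+g_i]$ of rank $2d$. By Lemma \ref{frame}, $\LL\cap[e+g_i]$ contains two orthogonal atoms.

Suppose that $g_i\in\T^\circ$. Then $\T\cap[e+g_i]=\C e$, which contains no atom of $\LL$. So both atoms lie in $\T^\circ\cap[e+g_i]\subset[g_i]$, which is impossible. Thus all $g_i$ lie in $\T$, and it follows that $\B\cap[A']\subset\T$. In particular $\T$ contains the two vertices defining $A'$. These were arbitrary, so $A\in\T$. Since $\Omega'$ is open, $\B\subset\T$.

As $\T$ is spanned by leading singular components of elements of $\B$, it is the triple generated by $\B$. It has $k+1\ge3$ orthogonal minimal tripotents, so $a\in\{1,2,4\}$. By Lemma \ref{codim}, it remains to prove \eqref{star} for $A$ in a nonempty open subset of $\Omega'$.

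The induction hypothesis will be used as follows. Let $(\B',\LL')$ be a $K'$-exact pair of index $d<K'$, with $\B'\subset\T$, $\LL'\subset\LL$ and $\dim\B'<\dim\B$. It generates a triple $\T'\subset\T$, and $a(\T')\le a$ if $\T'$ is simple. Hence
\begin{equation}\label{IH}
\dim\pi(\T')\le a/2 .
\end{equation}
The last claim of Proposition \ref{suff} also applies to $(\T',\LL')$.

In two places we choose a tripotent $X$ depending on $A$. The conditions on $(A,X)$ are semialgebraic, so after shrinking $\Omega'$ the choice can be made continuously differentiable \cite[Chapters 6 and 7]{vdD}. Note also that the inclusion $\B\subset[A]$ holds for all $A\in\Omega'$ or for none. We distinguish three cases.

\medskip
\emph{Case 1: $\B\subset[A]$, $r=K+d$ and $k\ge3$.} With $g_1,\dots,g_k$ from Lemma \ref{top}, we have $\T_1^e=\bigoplus_jV_j$, where $V_j=\T_1^e\cap[e+g_j]$. By Lemma \ref{compress}, the pair $(\Pi_0^{g_i}\B,\LL\cap g_i^\circ)$ is $(K-d)$-exact with index $d<K-d$. The triple it generates contains $e$, which is the leading atom of $\Pi_0^{g_i}A$. By \eqref{onto} it therefore contains $\Pi_1^e\Pi_0^{g_i}\B=\bigoplus_{j\ne i}V_j$.

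Now $\pi(e)\ne0$ and $k\ge3$. So by \eqref{IH}, any two of the spaces $\pi(V_j)$ span at most $a/2-1$ dimensions modulo $\pi(e)$. As $a/2-1\le1$, the same bound holds for all of them together. This is \eqref{star}.

\medskip
\emph{Case 2: $\B\subset[A]$, and either $r>K+d$ or $k=2$.} Set $\LL'=\LL\cap e^\circ$. We claim that $\LL'$ contains a tripotent $X$ of rank $r-d$ such that $\dim\pi(\LL'^\#)\le a/2$, where $Y^\#=XY^*X$.

Suppose that $r>K+d$. By Lemma \ref{top}, the $K$-exact pair $(\LL',\LL')$ contains a matrix of rank $r-d>K$ and $k$ orthogonal atoms. Its index is $d$, by Lemma \ref{index}. The claim then follows from the induction hypothesis.

Otherwise $r=3d$, and we take $X=g_1+g_2$. The space $\LL'+\LL'^\#$ lies in $\T\cap[X]$, which has dimension $a+2$, and $\LL'\cap\LL'^\#$ contains $g_1$ and $g_2$. Since $\LL'$ and $\LL'^\#$ have the same dimension, $\LL'$ has codimension at most $a/2$ in their sum. This proves the claim.

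Choose $X$ differentiably in $A$. On $[A]$ we have $\Pi_1^X=\Pi_1^e$, so \eqref{deriv} gives $\Pi_1^X\dot X=-R_X\Pi_1^e\dot e$. Here $\Pi_1^e\dot e$ takes all values in $\T_1^e$, and $R_X$ is a bijection of $\T_1^e$. By Lemma \ref{deform}, $\T_1^e\subset\LL+\LL'^\#$, which gives \eqref{star}.

\medskip
\emph{Case 3: $\B\not\subset[A]$.} The induction hypothesis applies to $(\B\cap[A],\LL\cap[A])$. Let $\T'$ be the triple generated by this pair. There is a tripotent $X\in\LL$ with $[X]=[A]$. Shrink $\Omega'$ so that $X$ is differentiable in $A$ and $\B\cap[A]$ has constant dimension. Then each $Y\in\B\cap[A]$ extends to a differentiable section of these spaces.

Fix $A$, write matrices in blocks with respect to $\ran A$ and $\ran A^*$, and set $V=\Pi_1^X\B$. Differentiate a section $Y$ in a direction $B\in\B$, and put $v=\Pi_1^XB$. The ranges of $Y$ and $Y^*$ stay within those of $A$ and $A^*$, which gives
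\[
\Pi_1^X\dot Y=\Lambda_Yv:=YA^{-1}v_{12}+v_{21}A^{-1}Y .
\]
Here inverses are taken in $[A]$. Thus $\Lambda_Y$ maps $V$ into itself, and it does so bijectively if $[Y]=[A]$.

Take $Y=X$ first. Lemma \ref{deform} gives $V\subset\LL+\T'$. It also follows that each $B\in\B$ has the same image under $\Pi_1^X$ as some $\dot X\in\LL\cap(\T'\oplus V)$. Since $\Pi_0^X\B=0$ by the maximality of $r$, the difference lies in $\B\cap[A]$. Hence
\[
\B\subset\T'\oplus V\subset\LL+\T' .
\]

Next take $Y=A+sX'$, where $X'\in\LL$ satisfies $[X']=[A-\alpha e]$. As $s\to\infty$, we have $Y^{-1}\to e^*/\alpha$. Therefore $\Lambda_Y^{-1}v\to2\{e,e,v\}$, and $V$ is invariant under $\{e,e,\cdot\}$. So is $\T'$, since it contains $e$. By \eqref{onto},
\[
\T_1^e=\Pi_1^e\B\subset\T'\oplus V\subset\LL+\T' ,
\]
and \eqref{star} follows from \eqref{IH}.
\end{proof}

We can now answer the question from the introduction.

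\begin{theorem}\label{main}
Let $\A\subset\m_{m,n}$ be an affine subspace that contains a matrix of rank above $K$. Suppose that it contains a matrix with $k_*<K$, or a matrix of rank strictly between $K$ and $2K$. Then $\A$ is $K$-exact if and only if one of the following holds for some divisor $d$ of $K$.
\begin{enumerate}
\item[(i)] $\A$ is a triple whose minimal tripotents all have rank $d$.
\item[(ii)] $\A$ is equivalent to an affine hyperplane in $\{(B\otimes I_s)\oplus(B^T\otimes I_t):B\in\m_{p,p'}\}$, where $s,t\ge0$ and $s+t=d$.
\item[(iii)] $\A$ is equivalent to an affine subspace of codimension one or two in $\{B\otimes I_s:B\in\m_{p,p},\ B^T=-B\}$, where $2s=d$.
\end{enumerate}
In that case $\A$ is exact for every rank that is a multiple of $d$.
\end{theorem}
\begin{proof}
Sufficiency and the last claim follow from Propositions \ref{criterion} and \ref{suff}. Conversely, let $\A$ be $K$-exact, with span $\B$ and direction space $\LL$. Either hypothesis gives index $d<K$, by Lemma \ref{index}, and $d$ divides $K$ by Lemma \ref{frame}. Apply Theorem \ref{pairs}. If $\LL=\T$, then (i) holds. Otherwise $\T$ is simple, has three orthogonal minimal tripotents, and has $a\ge2$. It is then equivalent to the second or third space in \eqref{factors}, which gives (ii) or (iii).
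\end{proof}

The optimal values are continuous in $F$, so a constraint that is not exact fails on an open set of data.

As an illustration, take the Hankel matrices, which are the motivating example in \cite{ACO}, and let $2\le K<\min(m,n)$. They contain matrices of every rank, so $d$ would have to be $1$. They do not form a triple: with matrix units $E_{ij}$ and $A=E_{12}+E_{21}$, we have $\{A,E_{11},A\}=E_{22}$. They have no common left or right null vector and have codimension $(m-1)(n-1)\ge4$, which excludes (ii). Hence they are not $K$-exact. In contrast, the skew-symmetric matrices subject to any two consistent affine equations are exact for every even $K$.

The second hypothesis of Theorem \ref{main} cannot be dropped. By Arveson's formula \cite{Arveson}, the strictly upper triangular $n\times n$ matrices are $1$-exact, and for $n\ge4$ they are not on the list.

\section{Conclusions}
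We have determined the complex affine constraints under which the fixed rank convex envelope solves the constrained problem for all data, whenever the envelope differs from the nuclear norm expression somewhere on the constraint set. Such a constraint is either a triple, where truncating a suitable singular value decomposition already solves the problem, or it lies within two equations of a simple triple. The case $k_*\equiv K$ with $K\ge2$ is not classified here, and neither are constraints that are only real linear.

\end{document}
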